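# Stable false obstacles in the coupled complex boundary method for Stokes flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** The coupled complex boundary method locates an obstacle in Stokes flow by minimizing the $L^2$ norms of the imaginary velocity and pressure of a complex Robin problem. The true obstacle is a stationary shape of this cost, and we study the other stationary shapes. In two and three dimensions, the shape Hessian at a stationary shape is shown to be compact only when the cost vanishes. In the plane, its principal symbol is determined by the squared traction of the imaginary state. Our main result is that this produces stable false reconstructions. For every smooth planar container, every true obstacle, and every shape disjoint from it, there are exact data for which the cost has a strict local minimum arbitrarily close to that shape. This minimum has a coercive Hessian, survives small noise, and depends Lipschitz continuously on the data.

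## 1 Introduction

This study concerns the cost functional introduced by Rabago, Afraites and Notsu [RAN24] to recover an obstacle in a viscous fluid from one boundary measurement. We ask whether a reconstruction that is stable under noise has to be near the true obstacle.

### 1.1 Problem setting

Let $D\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded, connected, smooth domain with boundary $\Sigma$. An *obstacle* is a nonempty open set $\omega\Subset D$ with $C^1$ boundary $\Gamma$ such that $\Omega=D\setminus\overline\omega$ is connected. In the plane, it is a finite union of Jordan domains with disjoint closures.

Let $\alpha>0$ be the viscosity and $n$ the outward normal of $\Omega$. Following the weak formulation in [RAN24], we define the traction by $\sigma_nu=\alpha\partial_nu-pn$. A *flow* is a solution of $-\alpha\Delta u+\nabla p=0$, $\operatorname{div}u=0$. A pair $(f,g)$ is *exact* for $\omega^*$ if it is the velocity and traction on $\Sigma$ of a real flow in $D\setminus\overline{\omega^*}$ that vanishes on $\partial\omega^*$.

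For a trial obstacle $\omega$, the coupled complex boundary method (CCBM) uses the flow $(u,p)=(u_r+iu_i,\,p_r+ip_i)$ in $\Omega$ satisfying
$$u=0\ \text{ on }\Gamma,\qquad \sigma_nu+iu=g+if\ \text{ on }\Sigma. \tag{1}$$
This flow is called the *state*, and the cost is
$$J(\omega)=\frac12\int_\Omega\big(|u_i|^2+p_i^2\big)\,dx. \tag{2}$$
For exact data, $\omega^*$ is stationary for $J$ [RAN24]. We consider the converse question.

**Problem 1.1.** Which other shapes can be stationary for exact data? Can they be local minimizers that persist under noise?

### 1.2 Second-order techniques in shape recovery

The CCBM originates in [CGHZ14] and was applied to obstacle detection in [Afr22]. In [RAN24], good reconstructions are obtained from noisy data without penalization, and the shape Hessian is left for later study.

Compactness of the Hessian at the true obstacle is the usual expression of ill-posedness. It is known for impedance tomography [ADK08], for the least-squares and Kohn–Vogelius costs in Stokes flow [BCD11, CDKT13], and for the CCBM in advection–diffusion [CAR25]. These results concern shapes at which the residual vanishes, so they do not address Problem 1.1. The stability gained by adding a perimeter term is studied in [CDD26]. The passage from a coercive shape Hessian to local minimality is developed in [DP00, DL19].

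### 1.3 Contribution to the literature

The pressure term in (2) does not vanish on $\Gamma$. This has the following consequences, which to our knowledge are new.

- In the plane, every smooth shape disjoint from the true obstacle is approximated by stable strict local minimizers of $J$ for suitable exact data (Theorem 4.1). The container, the viscosity, and the numbers of components of both shapes are arbitrary.
- For $d=2,3$, the Hessian at a smooth stationary shape is compact if and only if $J=0$ (Theorem 3.1). For $d=2$, its principal symbol is $2|\sigma_nu_i|^2|\xi|$.

The proof of Theorem 4.1 builds a stable local model by the Cauchy–Kovalevskaya theorem and then applies Runge approximation. This general plan is borrowed from Enciso and Peralta-Salas [EP12], and the duality proof of Runge approximation goes back to Lax [Lax56] and Malgrange. The main work here is to find the stable model.

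Section 2 collects preliminaries. Section 3 computes the Hessian, Section 4 constructs the false obstacles, and Section 5 concludes. Appendix A contains the proofs of the key lemmas.

## 2 Preliminaries

**Notations.** The subscripts $r$ and $i$ denote real and imaginary parts, also for operators. We put $\kappa=\operatorname{div}_\Gamma n$. For small $h:\Gamma\to\mathbb R$, the obstacle $\omega_h$ is bounded by $\{x+h(x)n(x):x\in\Gamma\}$. In the plane, $\tau$ is the unit tangent, $s$ is arclength, and tangential fields are identified with scalars. Two obstacles are *$\eta$-close in $C^k$* if the boundary of one is the image of the boundary of the other under an embedding within $C^k$ distance $\eta$ of the inclusion.

### 2.1 Facts about the Stokes system

We use three standard facts in smooth domains.

**(F1)** The Dirichlet, traction and Robin problems are elliptic and satisfy the usual Sobolev estimates [ADN64]. Solutions with analytic sources are analytic up to an analytic no-slip boundary [Mor66]. Problem (1) is well posed [RAN24, Lemma 2.3]. The same coercivity and inf-sup argument allows a body force, a prescribed divergence, either sign of $i$, and $\omega=\emptyset$.

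**(F2)** Flows are analytic in the interior. Hence a flow in a connected domain is zero if its velocity and traction vanish on an open part of the boundary, as one sees by extending it by zero.

**(F3)** The solution operator of an elliptic boundary problem is a Poisson operator. It extends to distributional data and gives solutions that are smooth away from the singular support of the data. Its traces, and its composition with its $L^2$ adjoint, are classical pseudodifferential operators whose principal symbols are those of the half-space problem [BdM71, Gru77].

For a tangential field $\varphi$ on $\Gamma$, let $(w,\pi)$ be the flow with $w=\varphi$ on $\Gamma$ and $\sigma_nw+iw=0$ on $\Sigma$. Let $L\varphi$ be the tangential part of $\partial_nw$, and put $\Pi\varphi=\pi|_\Gamma$. Green's formula gives
$$\int_\Gamma\psi\cdot L\varphi=\int_\Gamma\varphi\cdot L\psi. \tag{3}$$
If $\varphi$ is real, then $w_i=0$ on $\Gamma$. Thus $\varphi\mapsto(w_i,\pi_i)$ is smoothing, and so are $L_i$ and $\Pi_i$.

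In the half-space $\{y>0\}$, the decaying flow with tangential datum $\varphi e^{i\xi\cdot x}$ is
$$w=\Big[\varphi-y(\varphi\cdot\xi)\Big(\frac{\xi}{|\xi|}+ie_y\Big)\Big]e^{i\xi\cdot x-|\xi|y},\qquad \pi=-2i\alpha(\varphi\cdot\xi)e^{i\xi\cdot x-|\xi|y}.$$
By (F3), the operators $L_r$ and $\Pi_r$, and the quadratic form $\|w_r\|_{L^2}^2+\|\pi_r\|_{L^2}^2$ on real $\varphi$, have the respective principal symbols
$$|\xi|I+\frac{\xi\otimes\xi}{|\xi|},\qquad -2i\alpha\,\xi^{\top},\qquad 2\alpha^2\frac{\xi\otimes\xi}{|\xi|}. \tag{4}$$

### 2.2 Generalized data and the shape gradient

Fix a smooth obstacle $\omega$ and a compact set $K\subset\Omega$. A *generalized datum* is a triple $\mathbf d=(F,\mu,\gamma)$, where $F,\mu\in L^2$ are real and supported in $K$, and $\gamma\in H^{-1/2}(\Sigma;\mathbb C^d)$. Its state solves
$$-\alpha\Delta u+\nabla p=F,\qquad \operatorname{div}u=\mu,\qquad u|_\Gamma=0,\qquad (\sigma_nu+iu)|_\Sigma=\gamma.$$
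Let $j(h,\mathbf d)$ be the cost (2) of this problem posed outside $\omega_h$. Ordinary data correspond to $\mathbf d=(0,0,g+if)$.

The adjoint state of [RAN24] depends only on $(u_i,p_i)$. It solves
$$-\alpha\Delta v+\nabla q=u_i,\qquad -\operatorname{div}v=p_i,\qquad v|_\Gamma=0,\qquad(\sigma_nv-iv)|_\Sigma=0. \tag{5}$$
For every complex flow $(w,\pi)$ in $\Omega$, Green's formula gives
$$\int_\Omega(u_i\cdot w+p_i\pi)=\int_\Sigma(\sigma_nw+iw)\cdot\bar v-\int_\Gamma\overline{\sigma_nv}\cdot w. \tag{6}$$
On $\Gamma$, write
$$a=\partial_nu,\qquad \sigma_nv=b+\beta n,$$
with $b$ tangential. Then $a$ is also tangential, and $\beta_i=-q_i$.

The shape derivative $u'$ in the direction $hn$ is the flow with $u'=-ha$ on $\Gamma$ and zero Robin datum. Applying (6) to $u'$ recovers the gradient formula of [RAN24, Theorem 3.1]:
$$D_hj(0,\mathbf d)[h]=\int_\Gamma Gh,\qquad G=\Im(\bar b\cdot a)+\tfrac12p_i^2. \tag{7}$$
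We call $\omega$ *stationary* if $G=0$.

**Lemma 2.1.** *Let $m\ge d$ be an integer. Near any $(0,\mathbf d_0)$, the function $j$ is analytic in $h\in H^m(\Gamma)$ and $\mathbf d$. Moreover, $D_hj(h,\mathbf d)[k]=\int_\Gamma\mathcal G(h,\mathbf d)k$, where $\mathcal G$ is analytic with values in $H^{m-1}(\Gamma)$.*

The proof is in Appendix A.1. The *shape Hessian* is the symmetric operator $\mathcal H=D_h\mathcal G(0,\mathbf d)$.

## 3 Second-order shape sensitivity analysis

### 3.1 The shape Hessian at a stationary shape

**Theorem 3.1.** *Let $\omega$ be smooth and stationary for a generalized datum. Then $\mathcal H$ is a classical pseudodifferential operator of order at most one. Its symbol $\mathfrak h$ of order one satisfies*
$$\sum_{l=1}^{d-1}\mathfrak h(x,e_l)=d\,p_i^2+2\alpha^2|\partial_nu_i|^2 \tag{8}$$
*for every orthonormal tangent basis $(e_l)$ at $x\in\Gamma$. For $d=2$,*
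$$\mathfrak h(x,\xi)=2\,|\sigma_nu_i(x)|^2\,|\xi|. \tag{9}$$
*The operator $\mathcal H:H^{1/2}(\Gamma)\to H^{-1/2}(\Gamma)$ is compact if and only if the cost of $\omega$ is zero.*

For exact data with $f\not\equiv0$, zero cost means $\omega=\omega^*$, by identifiability [BCD11, Theorem 2.2]. Compactness therefore characterizes the true obstacle among smooth stationary shapes.

### 3.2 Computation of the Hessian: proof of Theorem 3.1

**Lemma 3.2.** *Under the assumptions of Theorem 3.1, for smooth $h$,*
$$\begin{aligned}\langle\mathcal Hh,h\rangle={}&\|u_i'\|_{L^2(\Omega)}^2+\|p_i'\|_{L^2(\Omega)}^2\\&-2\Im\int_\Gamma h\big\{\bar b\cdot L(ha)+p_i\Pi(ha)\big\}+\int_\Gamma(W+W_0)h^2,\end{aligned} \tag{10}$$
*where*
$$\begin{aligned}W&=-a_r\cdot\nabla_\Gamma q_i-\alpha^{-1}b_i\cdot\nabla_\Gamma p_r,\\ W_0&=p_i\partial_np_i+\kappa p_i^2+\alpha^{-1}b_r\cdot\nabla_\Gamma p_i-a_i\cdot\nabla_\Gamma\beta_r.\end{aligned}$$

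*Proof.* Differentiate the no-slip condition on $\partial\omega_{th}$ twice. The second derivative $u''$ is a flow with zero Robin datum and
$$u''=-2h\partial_nu'-h^2\partial_n^2u\quad\text{on }\Gamma.$$
Differentiating (2) twice and applying (6) to $u''$ gives
$$\begin{aligned}\langle\mathcal Hh,h\rangle={}&\|u_i'\|_{L^2}^2+\|p_i'\|_{L^2}^2+\int_\Gamma\Big\{2p_ip_i'h+\big(p_i\partial_np_i+\tfrac\kappa2p_i^2\big)h^2\Big\}\\&+\Im\int_\Gamma(\bar b+\bar\beta n)\cdot(2h\partial_nu'+h^2\partial_n^2u).\end{aligned}$$
Here $p'=-\Pi(ha)$ on $\Gamma$. Incompressibility gives
$$n\cdot\partial_nu'=\operatorname{div}_\Gamma(ha),\qquad n\cdot\partial_n^2u=-\operatorname{div}_\Gamma a.$$
The normal part of $2h\partial_nu'+h^2\partial_n^2u$ is therefore $\operatorname{div}_\Gamma(h^2a)$. Since $\Delta u=\partial_n^2u+\kappa a$ on $\Gamma$, its tangential part is
$$-2hL(ha)+h^2(\alpha^{-1}\nabla_\Gamma p-\kappa a).$$
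Integrate the normal part by parts, and use $\Im(\bar b\cdot a)=-p_i^2/2$. This gives (10). ∎

*Proof of Theorem 3.1.* By (F3), each term in (10) is the quadratic form of a classical operator of order at most one. The leading part of the term containing $\Pi$ is $4\alpha\int_\Gamma hp_i\operatorname{div}_\Gamma(ha_i)$, which has order zero after integration by parts. Hence (4) and stationarity give, for $|e|=1$,
$$\mathfrak h(x,e)=p_i^2-2\Im\big[(\bar b\cdot e)(a\cdot e)\big]+2\alpha^2(a_i\cdot e)^2.$$
Summing over a basis and using stationarity again proves (8). Formula (9) follows because $|\sigma_nu_i|^2=p_i^2+\alpha^2|a_i|^2$.

The operator is compact exactly when $\mathfrak h\equiv0$. In that case (8) gives $\sigma_nu_i=0$ on $\Gamma$. Since $(u_i,p_i)$ is a flow, it vanishes by (F2). Conversely, if $(u_i,p_i)=0$, then $(v,q)=0$ and $\mathfrak h\equiv0$. ∎

**Remark 3.3.** If the pressure is deleted from (2), the same planar computation gives $G=\Im(\bar ba)$ and the symbol $-4G|\xi|$. The Hessian is then compact at every smooth stationary shape. The ellipticity in (9) is thus due to the pressure term.

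### 3.3 A stability criterion

**Lemma 3.4.** *Let $d=2$ and $m\ge2$, and let $\omega$ be smooth and stationary for $\mathbf d_0$. Suppose that $\sigma_nu_i$ has no zero on $\Gamma$ and that $\langle\mathcal Hh,h\rangle\ge c_0\|h\|_{L^2}^2$ with $c_0>0$. Then there are $c,\delta>0$ and a Lipschitz map $\mathbf d\mapsto h_{\mathbf d}\in H^m(\Gamma)$, defined near $\mathbf d_0$, such that $h_{\mathbf d_0}=0$, $\|h_{\mathbf d}\|_{H^2}<\delta$, and*
$$j(h,\mathbf d)\ge j(h_{\mathbf d},\mathbf d)+c\|h-h_{\mathbf d}\|_{H^{1/2}}^2\qquad\text{whenever }\|h\|_{H^2}<\delta.$$

*Proof.* By (9), $\mathcal H$ is elliptic with positive symbol. Gårding's inequality and the hypothesis make it coercive on $H^{1/2}$. It is therefore an isomorphism $H^m\to H^{m-1}$, and the implicit function theorem gives $h_{\mathbf d}$ with $\mathcal G(h_{\mathbf d},\mathbf d)=0$.

By Lemma 2.1, the operator $D_h\mathcal G(h,\mathbf d)-\mathcal H$ is small from $H^2$ to $H^1$ when $\|h\|_{H^2}$ and $\mathbf d-\mathbf d_0$ are small. It is symmetric, so it is equally small from $H^{-1}$ to $H^{-2}$. By interpolation, it is small from $H^{1/2}$ to $H^{-1/2}$. Thus $D_h^2j$ is uniformly $H^{1/2}$-coercive on a ball of $H^2$. Taylor's formula at $h_{\mathbf d}$ finishes the proof. ∎

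## 4 Stable false obstacles

Throughout this section, $d=2$.

### 4.1 The main result

**Theorem 4.1.** *Let $\omega^*$ and $\omega^0$ be smooth obstacles with disjoint closures. Let $k\ge2$ and $\eta>0$, and let $\Sigma^0\subset\Sigma$ be a nonempty open arc. There exist an exact pair $(f,g)$ for $\omega^*$ with $g\in C_c^\infty(\Sigma^0)^2$, a neighborhood $\mathcal U$ of $(f,g)$ in $H^{-1/2}(\Sigma)^2\times H^{-1/2}(\Sigma)^2$, a smooth obstacle $\omega$, and $c,\delta>0$ with the following property.*

*For each pair of data in $\mathcal U$, there is $\hat h\in C^k(\Gamma)$ with $\|\hat h\|_{H^2}<\delta$ such that:*

1. *$\omega_{\hat h}$ is $\eta$-close to $\omega^0$ in $C^k$, and $J(\omega_{\hat h})>0$.*
2. *Whenever $\|h\|_{H^2(\Gamma)}<\delta$,*
$$J(\omega_h)\ge J(\omega_{\hat h})+c\|h-\hat h\|_{H^{1/2}(\Gamma)}^2. \tag{11}$$
3. *The map from the data to $\hat h\in C^k(\Gamma)$ is Lipschitz on $\mathcal U$.*

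The competitors in (11) include all small $C^{1,1}$ perturbations, which are those used in [RAN24]. By Theorem 3.1, an inequality of the form (11) never holds at the true obstacle with exact data.

### 4.2 Key lemmas

Let $\mathcal S$ be the space of real flows $(w,\pi)$ that are smooth on $\overline\Omega$ and have $w=0$ on $\Gamma$. Put
$$\mathcal S_0=\Big\{(w,\pi)\in\mathcal S:\ \int_\Sigma n\cdot\sigma_nw=0\Big\}.$$
We often write $w$ for the pair. For smooth data with $\int_\Sigma f\cdot n=0$, the imaginary state belongs to $\mathcal S_0$, because $\sigma_nu_i=f-u_r$ on $\Sigma$.

We regard each $w\in\mathcal S_0$ as a candidate for the imaginary state. Thus $a_i=\tau\cdot\partial_nw$, and $(v,q)$ and $b$ are defined through (5) with $(u_i,p_i)=(w,\pi)$. All of these are linear in $w$, and $(v_i,q_i)\in\mathcal S$.

**Lemma 4.2.** *For every $l$, the fields $\sigma_nv_i+cn$, with $w\in\mathcal S_0$ and $c\in\mathbb R$, are dense in $C^l(\Gamma)^2$. In particular, so are the tractions of the elements of $\mathcal S$.*

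**Lemma 4.3.** *Every smooth obstacle can be approximated in $C^k$ by obstacles with analytic boundary and the following property. On the boundary components $\Gamma_1,\dots,\Gamma_N$ there are points $x_j\in\Gamma_j$ such that the $5N$ functionals*
$$a_i(x_j),\quad \pi(x_j),\quad b_i(x_j),\quad\partial_sb_i(x_j),\quad\partial_sq_i(x_j) \tag{12}$$
*are linearly independent on $\mathcal S_0$.*

**Lemma 4.4.** *Let $\omega$ be smooth with $\overline\omega\cap\overline{\omega^*}=\emptyset$. Let $V\subset\Omega$ be a thin one-sided collar of $\Gamma$ whose closure misses $\Sigma\cup\overline{\omega^*}$. Let $U$ be a real flow near $\overline V$ that vanishes on $\Gamma$, and let $w\in\mathcal S_0$. Then there is a sequence of exact pairs for $\omega^*$, with $g\in C_c^\infty(\Sigma^0)^2$, whose states in $\Omega$ satisfy*
$$u_r\to U\ \text{ in }L^2(V),\qquad u_i\to w\ \text{ in }H^{1/2}(\Sigma).$$

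These lemmas are proved in Appendices A.2–A.4.

### 4.3 Construction of the false obstacle: proof of Theorem 4.1

Take $\omega$ from Lemma 4.3, $\eta/2$-close to $\omega^0$ and with closure disjoint from $\overline{\omega^*}$. We will choose the real wall shear $a_r$ to make $\omega$ stationary. The real wall pressure $p_r$ does not enter the gradient, and we will choose it to make the Hessian positive.

**Step 1: a stationary local model.** Suppose that $w\in\mathcal S_0$ has $b_i>0$ on $\Gamma$. Define
$$Q=a_ib_r+\tfrac12\pi^2,\qquad a_r=\frac{Q}{b_i},\qquad \lambda_j=-\frac{\int_{\Gamma_j}Q\,b_i^{-2}\,\partial_sq_i}{\int_{\Gamma_j}b_i^{-1}},$$
and define $p_r$ on $\Gamma_j$, up to a constant, by
$$\partial_sp_r=-\alpha\,\frac{\lambda_j+a_r\partial_sq_i}{b_i}. \tag{13}$$
The right side has mean zero by the choice of $\lambda_j$. All these functions are analytic by (F1).

There is a real flow $(U,P)$ in a two-sided neighborhood of $\Gamma$ with
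$$U=0,\qquad\partial_nU=a_r\tau,\qquad P=p_r\qquad\text{on }\Gamma.$$
Indeed, its stream function must be biharmonic, with $\Psi=\partial_n\Psi=0$ and with $\Delta\Psi$ and $\alpha\partial_n\Delta\Psi$ equal to $a_r$ and $\partial_sp_r$ up to orientation signs. The Cauchy–Kovalevskaya theorem provides $\Psi$. The pressure is single-valued because (13) has mean zero.

Choose a collar $V$ as in Lemma 4.4, and a cutoff $\chi$ supported in $V\cup\Gamma$ that equals one near $\Gamma$. Put
$$\mathbf d_0=\big(-\alpha\Delta(\chi U)+\nabla(\chi P),\ \operatorname{div}(\chi U),\ i\sigma_nw-w\big). \tag{14}$$
This is a generalized datum with $K=\operatorname{supp}\nabla\chi$, and its state is $\chi U+iw$. By construction,
$$G=Q-a_rb_i=0,\qquad W=\lambda_j\ \text{ on }\Gamma_j.$$

**Step 2: a lower bound for the Hessian.** We claim that
$$\langle\mathcal Hh,h\rangle\ge\Big(\min_j\lambda_j-CR\Big)\|h\|_{L^2}^2,\qquad R=1+\|a_r\|_{L^2}+\|a_r\partial_sb_i\|_{L^\infty}. \tag{15}$$
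Here $C$ depends only on $\Omega$, $\alpha$, and a bound for finitely many derivatives of $(w,\pi)$. It does not depend on $\min b_i$.

Discard the first two terms of (10), which are nonnegative. The function $W_0$ is bounded by $C$. The term containing $\Pi_r$ involves only $a_i$ and has order zero, as seen in the proof of Theorem 3.1. The terms containing the smoothing operators $L_i$ and $\Pi_i$ are bounded by $CR\|h\|_{L^2}^2$. By (3), the remaining term other than $W$ is
$$I=2\int_\Gamma ha_rL_r(hb_i)-2\int_\Gamma ha_iL_r(hb_r).$$

The symbol calculus on a curve gives $[L_r,b_i]=(\partial_sb_i)S+S'$. Here $S$ is a fixed operator of order zero, and $S'$ has order $-1$, so that $\|S'h\|_{L^\infty}\le C\|h\|_{L^2}$. Hence
$$\Big|\int_\Gamma ha_r[L_r,b_i]h\Big|\le CR\|h\|_{L^2}^2.$$
The commutators with $b_r$ and $\pi$ are bounded on $L^2$. Since $2(a_rb_i-a_ib_r)=\pi^2$, we obtain
$$I\ge\int_\Gamma\pi h\,L_r(\pi h)-CR\|h\|_{L^2}^2.$$
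The last integral is at least $-C\|h\|_{L^2}^2$ by (4). This proves (15).

**Step 3: choice of the imaginary state.** We make $\lambda_j$ large by letting $b_i$ almost vanish at $x_j$. Fix $5N$ flows in $\mathcal S_0$ dual to the functionals (12). Let $Y\subset\mathcal S_0$ be the subspace on which $b_i=\partial_sb_i=\partial_sq_i=0$ at every $x_j$. Consider the condition
$$b_i>0\ \text{ on }\Gamma\setminus\{x_1,\dots,x_N\},\qquad\partial_s^2b_i(x_j)>0\ \text{ for all }j. \tag{16}$$
It is $C^2$-open among functions with $b_i(x_j)=\partial_sb_i(x_j)=0$.

Some element of $Y$ satisfies (16). To see this, take a smooth function $b^*$ that has double zeros at the $x_j$ and satisfies (16). By Lemma 4.2, $(b_i,\partial_sq_i)$ can be made arbitrarily close to $(b^*,0)$ in $C^2\times C^0$. Subtracting small multiples of the fixed dual flows gives the required element.

Each $Q(x_j)$ is a nonzero quadratic form on $Y$, since it equals $1/2$ on the flow dual to $\pi(x_j)$. We can therefore satisfy (16) in $Y$ with every $Q(x_j)\ne0$. Adding small multiples of the flows dual to $\partial_sq_i(x_j)$ gives $w_0\in\mathcal S_0$ that satisfies (16) and
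$$b_i(x_j)=\partial_sb_i(x_j)=0,\qquad Q(x_j)\,\partial_sq_i(x_j)<0.$$

By Lemma 4.2, there is $w_+\in\mathcal S_0$ with $b_i>0$ on $\Gamma$. Take $w=w_0+\varepsilon w_+$ with small $\varepsilon>0$. In a fixed neighborhood of $x_j$, with $s$ measured from $x_j$,
$$b_i\asymp s^2+\varepsilon,\qquad|\partial_sb_i|\lesssim|s|+\varepsilon,\qquad-Q\,\partial_sq_i\asymp1.$$
Outside these neighborhoods, $b_i$ is bounded below. It follows that
$$\lambda_j\asymp\frac{\varepsilon^{-3/2}}{\varepsilon^{-1/2}}=\varepsilon^{-1},\qquad\|a_r\|_{L^2}\lesssim\varepsilon^{-3/4},\qquad\|a_r\partial_sb_i\|_{L^\infty}\lesssim\varepsilon^{-1/2}.$$
The constant $C$ in (15) is independent of $\varepsilon$. We fix $\varepsilon$ so small that
$$b_i>0\ \text{ on }\Gamma,\qquad\min_j\lambda_j>CR. \tag{17}$$
These inequalities persist under small smooth perturbations of $w$ in $\mathcal S_0$.

**Step 4: removing zeros of the traction.** By Lemma 4.2, evaluation of the traction at two distinct points of $\Gamma$ maps $\mathcal S$ onto $\mathbb R^4$. Since $\mathcal S_0$ is a hyperplane, the map $w\mapsto\sigma_nw(x)$ on $\mathcal S_0$ is nonzero for every $x$. It is onto $\mathbb R^2$ for all $x$ with at most one exception.

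Consider a compact arc avoiding the exceptional point. There is a finite-dimensional subspace $E\subset\mathcal S_0$ on which evaluation is onto at every point near the arc. For any $w$, the pairs $(e,x)$ with $e\in E$, $x$ near the arc, and $\sigma_n(w+e)(x)=0$ form a manifold of dimension $\dim E-1$. Its projection to $E$ has measure zero. Thus the flows whose traction has no zero on the arc are open and dense in $\mathcal S_0$. The same holds at the exceptional point.

By Baire's theorem, we may perturb $w$ so that (17) holds and $\sigma_nw$ has no zero on $\Gamma$. The corresponding datum $\mathbf d_0$ satisfies the hypotheses of Lemma 3.4, and $j(0,\mathbf d_0)>0$.

**Step 5: exact data.** Apply Lemma 4.4 to $U$ and $w$. By interior regularity, $(u_r,p_r-c)\to(U,P)$ smoothly near $K$, for suitable locally constant functions $c$ on $V$. Since $u_i$ and $w$ lie in $\mathcal S_0$, we also have $\sigma_nu_i\to\sigma_nw$ in $H^{-1/2}(\Sigma)$. Define $\mathbf d$ by (14) with $(u_r,p_r-c,u_i)$ in place of $(U,P,w)$. Then $\mathbf d\to\mathbf d_0$.

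The real pair
$$\big((1-\chi)u_r,\ (1-\chi)p_r+\chi c\big)$$
equals $(0,c)$ near $\Gamma$, so it extends across $\Gamma$. Subtracting it from the state of $(f,g)$ outside $\omega_h$ gives the state of $\mathbf d$ outside $\omega_h$. The imaginary part is unchanged. Hence $J(\omega_h)=j(h,\mathbf d)$ for all $h$ in a ball that depends only on $\Gamma$ and $\chi$.

By linearity, perturbing the data by $(f_1,g_1)$ replaces $\mathbf d$ in this identity by $\mathbf d+(0,0,g_1+if_1)$. Fix an exact pair for which $\mathbf d$ is sufficiently close to $\mathbf d_0$. Lemma 3.4 with $m=k+1$ and the continuity of $j$ now give all three assertions. ∎

**Remark 4.5.** False stationary shapes also occur for the input $g=(\sin\theta,-\cos\theta)$ used in [RAN24], with $D$ the unit disc and $\alpha=1$. For concentric discs $B_\rho$, put
$$\Lambda_\rho=\frac{1+\rho^2}{1-\rho^2},\qquad E_\rho=\frac{r-\rho^2/r}{1-\rho^2}\,e_\theta.$$
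If $\omega^*=B_{\rho^*}$, the state is a multiple of $E_\rho$ with zero pressure, and
$$J(B_\rho)=\frac12\Big(\frac{\Lambda_\rho/\Lambda_{\rho^*}-1}{1+\Lambda_\rho^2}\Big)^2\|E_\rho\|_{L^2(D\setminus B_\rho)}^2.$$
This vanishes at $\rho^*$ and as $\rho\to1$, so it has a maximum in between. By symmetry $G$ is constant there, hence zero. This stationary disc is not a local minimizer.

## 5 Conclusion

The pressure term of the CCBM cost allows coercive shape Hessians without any penalty, but only at shapes with nonzero cost. In the plane, the resulting local minimizers can approximate any smooth shape disjoint from the true obstacle, even for exact data. Stability under noise is therefore not, by itself, evidence that a reconstruction is correct.

The input in Theorem 4.1 comes from a density argument and may be highly oscillatory, and we give no lower bound on the size of $\mathcal U$. We do not claim that stable false minimizers occur for every input. Their existence in three dimensions remains open.

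## References

- [ADK08] L. Afraites, M. Dambrine, D. Kateb, On second order shape optimization methods for electrical impedance tomography, *SIAM J. Control Optim.* 47 (2008).
- [ADN64] S. Agmon, A. Douglis, L. Nirenberg, Estimates near the boundary for solutions of elliptic partial differential equations satisfying general boundary conditions II, *Comm. Pure Appl. Math.* 17 (1964).
- [Afr22] L. Afraites, A new coupled complex boundary method (CCBM) for an inverse obstacle problem, *Discrete Contin. Dyn. Syst. S* 15 (2022).
- [BCD11] M. Badra, F. Caubet, M. Dambrine, Detecting an obstacle immersed in a fluid by shape optimization methods, *Math. Models Methods Appl. Sci.* 21 (2011).
- [BdM71] L. Boutet de Monvel, Boundary problems for pseudo-differential operators, *Acta Math.* 126 (1971).
- [CAR25] E. Cherrat, L. Afraites, J. F. T. Rabago, Enhanced shape recovery in advection–diffusion problems via a novel ADMM-based CCBM optimization, arXiv:2508.16898.
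- [CDD26] F. Caubet, M. Dambrine, J. Dardé, On the penalization by the perimeter in shape optimization applied to Dirichlet inverse obstacle problem, *ESAIM Control Optim. Calc. Var.* 32 (2026).
- [CDKT13] F. Caubet, M. Dambrine, D. Kateb, C. Z. Timimoun, A Kohn–Vogelius formulation to detect an obstacle immersed in a fluid, *Inverse Probl. Imaging* 7 (2013).
- [CGHZ14] X. Cheng, R. Gong, W. Han, X. Zheng, A novel coupled complex boundary method for solving inverse source problems, *Inverse Problems* 30 (2014).
- [DL19] M. Dambrine, J. Lamboley, Stability in shape optimization with second variation, *J. Differential Equations* 267 (2019).
- [DP00] M. Dambrine, M. Pierre, About stability of equilibrium shapes, *M2AN Math. Model. Numer. Anal.* 34 (2000).
- [DRS10] L. Diening, M. Růžička, K. Schumacher, A decomposition technique for John domains, *Ann. Acad. Sci. Fenn. Math.* 35 (2010).
- [EP12] A. Enciso, D. Peralta-Salas, Knots and links in steady solutions of the Euler equation, *Ann. of Math.* 175 (2012).
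- [Gru77] G. Grubb, Boundary problems for systems of partial differential operators of mixed order, *J. Funct. Anal.* 26 (1977).
- [Hir76] M. W. Hirsch, *Differential Topology*, Springer, 1976.
- [Lax56] P. D. Lax, A stability theorem for solutions of abstract differential equations, and its application to the study of the local behavior of solutions of elliptic equations, *Comm. Pure Appl. Math.* 9 (1956).
- [Mor66] C. B. Morrey, *Multiple Integrals in the Calculus of Variations*, Springer, 1966.
- [RAN24] J. F. T. Rabago, L. Afraites, H. Notsu, Detecting immersed obstacle in Stokes fluid flow using the coupled complex boundary method, arXiv:2403.11819.

## Appendix A. Lemmata proofs

### A.1 Proof of Lemma 2.1

Extend $hn$ boundedly and linearly to $\theta_h\in H^{m+1/2}(\Omega)^d$, supported in a collar of $\Gamma$ disjoint from $K\cup\Sigma$. Pull the state problem back by $\mathrm{id}+\theta_h$. The momentum equation changes by a term $\operatorname{div}\mathcal A_h(\nabla u,p)$, and the divergence equation by a term $\mathcal B_h\nabla u$. The coefficients are supported in the collar, vanish at $h=0$, and are analytic in $h$ with values in the algebra $H^{m-1/2}(\Omega)$.

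The state at $h=0$ is smooth in the collar, with bounds linear in $\mathbf d$. By (F1) and a Neumann series, the change in the state is analytic in $(h,\mathbf d)$ with values in $H^{m+1/2}\times H^{m-1/2}$. The same argument then applies to (5). Thus $j$ is analytic, and so are the pulled-back traces of $\nabla u$, $p$, $\nabla v$ and $q$ in the algebra $H^{m-1}(\Gamma)$.

For smooth $h$, formula (7) on $\partial\omega_h$ gives
$$\mathcal G=\big(G\circ(\mathrm{id}+hn)\big)\det(I+hD_\Gamma n).$$
This expression is analytic with values in $H^{m-1}(\Gamma)$. By density, it represents $D_hj$ for all small $h\in H^m(\Gamma)$. ∎

### A.2 Proof of Lemma 4.2

We first prove a statement that also holds for $\omega=\emptyset$.

**Lemma A.1.** *Let $f,g$ be smooth and real, with $\int_\Sigma f\cdot n=0$. Suppose that*
$$\int_\Sigma(f\cdot\sigma_nv_i-g\cdot v_i)=0\qquad\text{for every }w\in\mathcal S_0.$$
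*Then $f$ and $g$ are the velocity and traction on $\Sigma$ of an element of $\mathcal S$.*

*Proof.* Let $u$ be the state of $(f,g)$, and let $v$ be its adjoint. Then $u_i\in\mathcal S_0$, and $\sigma_nv_i=v_r$ on $\Sigma$. Applying (6) to $u$ and taking imaginary parts gives
$$\int_\Omega(|u_i|^2+p_i^2)=\int_\Sigma(f\cdot\sigma_nv_i-g\cdot v_i)=0.$$
Thus $u$ is real, and (1) gives the claim. ∎

Now let a vector distribution $\nu$ on $\Gamma$ annihilate all the fields $\sigma_nv_i+cn$. Let $z$ be the flow with $z=\nu$ on $\Gamma$ and $\sigma_nz=0$ on $\Sigma$. It is smooth near $\Sigma$, and Green's formula gives
$$\langle\nu,\sigma_n\tilde w\rangle_\Gamma=-\int_\Sigma z\cdot\sigma_n\tilde w\qquad(\tilde w\in\mathcal S).$$
Taking for $\tilde w$ a constant pressure, and then $v_i$, shows that Lemma A.1 applies to $(z|_\Sigma,0)$. An element of $\mathcal S$ with zero traction on $\Sigma$ vanishes, so $z=0$ on $\Sigma$. By (F2), $z=0$, and hence $\nu=0$. The Hahn–Banach theorem finishes the proof. ∎

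### A.3 Proof of Lemma 4.3

We prove an independence statement without an obstacle, transfer it to small discs, and then deform the discs. Let $N$ be the number of components of the given obstacle.

**Step 1: the empty container.** We claim that, for $\omega=\emptyset$, there are distinct points $y_1,\dots,y_N\in D$ such that the $7N$ functionals given by $w(y_j)$, $v_i(y_j)$ and the trace-free matrices $\nabla v_i(y_j)$ are independent on $\mathcal S_0$. By continuity, it suffices to find such points on $\Sigma$.

On $\Sigma$, the pair $(v_i,\nabla v_i)$ is equivalent to the five functionals given by $v_i$, $\partial_sv_i$ and $\tau\cdot\sigma_nv_i$. Let $E$ be any finite-dimensional space of functionals on $\mathcal S_0$. Suppose that these five are dependent modulo $E$ at every point of $\Sigma$. On a small arc where their rank modulo $E$ is maximal, Cramer's rule gives
$$\ell_x:=c_0\cdot v_i(x)+c_1\cdot\partial_sv_i(x)+c_2\,\tau\cdot\sigma_nv_i(x)\in E,$$
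with smooth coefficients that have no common zero. After shrinking the arc, each of $c_0,c_1,c_2$ is either identically zero or nowhere zero.

Since $E$ has finite dimension, there is a nonzero smooth $\chi$, compactly supported in the arc, with $\int\chi\ell_x\,ds=0$. Lemma A.1 applies to
$$f=\chi c_2\tau,\qquad g=\partial_s(\chi c_1)-\chi c_0.$$
These fields vanish off the arc, so $f=g=0$ by (F2). If $c_2\ne0$, or if $c_2=0$ and $c_1=0$, it follows at once that $\chi=0$. Otherwise, $c_1\cdot g=0$ is a nonsingular homogeneous linear differential equation for the compactly supported function $\chi$, and again $\chi=0$. This is a contradiction.

By induction, we obtain distinct $y_1,\dots,y_N\in\Sigma$ at which the $5N$ functionals of $v_i$ are independent. Any nontrivial relation among all $7N$ functionals would now imply
$$\Big|\sum_je_j\cdot w(y_j)\Big|\le C\|v\|_{C^1(\overline D)} \tag{A1}$$
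for some vectors $e_j$, not all zero.

Test this with $w=\nabla H$, where $H$ is harmonic near $\overline D$. The normalization in $\mathcal S_0$ gives the constant pressure $\pi=-\alpha|\Sigma|^{-1}\int_\Sigma\kappa\,\partial_nH$, where $\kappa$ is now the curvature of $\Sigma$. In particular, $|\pi|\lesssim\|H\|_{H^1(D)}$. The pair $(v,q-H)$ solves the Stokes system with zero force, divergence $-\pi$, and Robin datum $Hn$. Therefore
$$\|v\|_{C^1(\overline D)}\lesssim\|v\|_{H^{5/2}(D)}\lesssim\|H\|_{H^{3/2}(D)}.$$
Choose $j$ with $e_j\ne0$. In complex notation, take $H=\Re\big(c/(z-y_j-tn(y_j))\big)$ with $t\downarrow0$. For a suitable constant $c$, the left side of (A1) is of order $t^{-2}$, while the right side is $O(t^{-3/2})$. This contradiction proves the claim.

**Step 2: small discs.** For any obstacle, the velocity trace on $\Sigma$ identifies $\mathcal S_0$ with the fixed space
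$$X=\Big\{\varphi\in C^\infty(\Sigma;\mathbb R^2):\int_\Sigma\varphi\cdot n=0\Big\}.$$
Fix $\varphi\in X$, take the obstacle $\bigcup_jB(y_j,\rho)$, and extend all fields by zero into the discs. We first show that $(w,\pi)$ and $(v,q)$ converge to their counterparts for $\omega=\emptyset$ as $\rho\to0$.

The fluid domains are John domains with uniform constants. Hence the divergence has a uniformly bounded right inverse from mean-zero $L^2$ functions to $H_0^1$ [DRS10]. A fixed field supported near $\Sigma$ and equal to $n$ there handles the mean.

Energy minimality bounds $w$ in $H^1$. The right inverse and the normalization then bound $\pi$ in $L^2$. Uniform coercivity and the uniform inf-sup condition bound $(v,q)$ in $H^1\times L^2$. Fields vanishing near the $y_j$ are dense in $H^1(D)$, so all weak limits solve the problems without an obstacle. By uniqueness and interior regularity, the convergence holds, and it is smooth on compact subsets of $D\setminus\{y_1,\dots,y_N\}$.

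Use polar coordinates about $y_j$. Let $\Psi=\Re\sum_{l\ge0}\Psi_l(r)e^{il\theta}$ be the stream function of either $w$ or $v_i$. It is biharmonic, it satisfies $\Psi=\partial_r\Psi=0$ at $r=\rho$, and the pressure is single-valued. Thus
$$\begin{aligned}\Psi_0&=A_0\big(r^2-\rho^2-2\rho^2\log(r/\rho)\big),\\ \Psi_1&=A_1(r^2-\rho^2)^2/r+B_1\big(2r\log(r/\rho)-r+\rho^2/r\big),\\ \Psi_l&=A_l\big(r^{l+2}-(l+1)\rho^{2l}r^{2-l}+l\rho^{2l+2}r^{-l}\big)\\&\quad+B_l\big(r^l-l\rho^{2l-2}r^{2-l}+(l-1)\rho^{2l}r^{-l}\big)\qquad(l\ge2).\end{aligned}$$
Write the limiting stream function, up to a constant, as
$$\Re(c_1z+c_2z^2)+c_0|z|^2+O(|z|^3),\qquad z=re^{i\theta}.$$
Here $c_1\in\mathbb C$ represents the velocity at $y_j$, and $(c_0,c_2)\in\mathbb R\times\mathbb C$ represents its gradient. Convergence of the velocity on a fixed circle $r=r_0$ gives
$$A_0\to c_0,\qquad2B_1\log(1/\rho)\to c_1,\qquad B_2\to c_2,\qquad|A_l|+|B_l|\lesssim l\,r_0^{-l}\quad(l\ge1).$$
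Consequently, for $\rho\le r\le2\rho$,
$$\zeta:=\Delta\Psi=\Re\big(4B_1r^{-1}e^{i\theta}\big)+4A_0+\Re\big(8B_2\rho^2r^{-2}e^{2i\theta}\big)+O(\rho).$$
The remainder keeps this bound after applying $r\partial_r$ or $\partial_\theta$. The pressure $P$ of the flow is a harmonic conjugate of $\pm\alpha\zeta$, and its mean over circles is bounded. With $\epsilon_\rho=\rho\log(1/\rho)$, we obtain at $(r,\theta)=(\rho,0)$
$$\begin{gathered}\epsilon_\rho\zeta\to2\Re c_1,\qquad\epsilon_\rho\partial_\theta\zeta\to-2\Im c_1,\qquad\epsilon_\rho P\to\pm2\alpha\Im c_1,\\ \zeta+\rho\partial_r\zeta\to4c_0-8\Re c_2.\end{gathered}$$

Up to nonzero factors, $(a_i,\pi)$ equals $(\zeta,P)$ for the flow $w$. Likewise, $(b_i,\partial_sb_i,\partial_sq_i)$ equals $(\zeta,\partial_\theta\zeta,\partial_r\zeta)$ for the flow $v_i$. After an invertible linear change, the functionals (12) therefore converge on $X$ to $w(y_j)$, $v_i(y_j)$, and one nonzero linear function of each $\nabla v_i(y_j)$. By Step 1, they are independent for some small $\rho$. Fix this $\rho$ and $5N$ elements of $X$ on which their determinant is nonzero.

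**Step 3: deformation.** There is a smooth isotopy $T_t$ of $\overline D$, equal to the identity near $\Sigma$, such that $T_0=\mathrm{id}$ and $T_1$ maps the given obstacle onto these discs [Hir76, Chapter 8]. Replace $t\mapsto T_t$ by a Bernstein polynomial of high degree. This preserves the endpoints, and all the maps remain diffeomorphisms.

Transport the marked points by $T_t\circ T_1^{-1}$. After pullback, the problems defining $w$ and $v$ are analytic families of isomorphisms between fixed Sobolev spaces of arbitrarily high order. The determinant from Step 2 is therefore analytic in $t\in[0,1]$. It is nonzero at $t=1$, so it is nonzero for all sufficiently small $t>0$.

Fix such a $t$. The determinant remains nonzero under small smooth perturbations of the boundary, so we may approximate that boundary by analytic curves. ∎

### A.4 Proof of Lemma 4.4

Let $\Phi\in L^2(V)^2$ and $\psi\in H^{-1/2}(\Sigma)^2$ be real, and suppose that
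$$\int_V\Phi\cdot u_r+\langle\psi,u_i\rangle_\Sigma=0 \tag{A2}$$
for all the exact pairs in the lemma. By the Hahn–Banach theorem, it suffices to prove the same identity with $(U,w)$ in place of $(u_r,u_i)$.

Let $z$ solve the Stokes system in $\Omega$ with force $\Phi\mathbf 1_V$, zero divergence, and
$$z=0\ \text{ on }\Gamma,\qquad\sigma_nz-iz=i\psi\ \text{ on }\Sigma.$$
Thus $\sigma_nz_r=-z_i$ and $\sigma_nz_i-z_r=\psi$ on $\Sigma$. Green's formula turns (A2) into
$$\int_\Sigma(g\cdot z_r-f\cdot\sigma_nz_r)=0.$$

Let $Z$ be the flow outside $\omega^*$ with $Z=0$ on $\partial\omega^*$ and $\sigma_nZ=\sigma_nz_r$ on $\Sigma$. Exactness gives $\int_\Sigma f\cdot\sigma_nZ=\int_\Sigma g\cdot Z$. Hence $\int_\Sigma g\cdot(z_r-Z)=0$ for every $g\in C_c^\infty(\Sigma^0)^2$. So $z_r$ and $Z$ have the same velocity and traction on $\Sigma^0$. By (F2), they agree in the connected set $\Omega\setminus(\overline V\cup\overline{\omega^*})$.

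It follows that $z_r=0$ on $\partial\omega^*$. Since $z_r$ is a flow inside $\omega^*$, it vanishes there. By analyticity, it vanishes in $\Omega\setminus\overline V$, where its pressure is a constant $c$. Then $z_i=cn$ on $\Sigma$. The field $z_i$ has zero flux through $\Sigma$, so $c=0$.

Thus $z_i$ is a flow with zero velocity on $\partial\Omega$. It vanishes and has constant pressure, so $\psi$ is a constant multiple of $n$. This gives $\langle\psi,w\rangle_\Sigma=0$.

Finally, $z_r$ and its pressure vanish outside $\overline V$, and both $z_r$ and $U$ vanish on $\Gamma$. Testing the equation of each with the other gives
$$\int_V\Phi\cdot U=\alpha\int_V\nabla z_r:\nabla U=0.$$
This proves the required identity. ∎
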